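# Proving the Optimality of Belief-Dependent Policies Under One-Sided Information Sharing by Replanning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-agent decentralized partially observable Markov decision process (Dec-POMDP) with one-sided information sharing, agent 1 learns every action and observation of agent 2. Xie, Dibangoye and Buffet (2020) showed that such a team can act optimally using only agent 1's belief about the state and agent 2's belief about that belief. The established route to this result reduces the problem to single-agent problems and applies dynamic programming. This paper gives a direct proof. Conditioning on each agent's history identifies a best way to complete any partial joint policy, and using these completions in chronological order yields the theorem. The proof needs no belief update, no Bellman equation and no result from single-agent planning. The belief-occupancy reformulation and the convexity and linearity of its value function are then derived from the same construction.

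## 1. Introduction

Dec-POMDPs model teams whose members pursue one objective while seeing different things (Bernstein et al., 2002). A standard way to solve them is to introduce a central planner who chooses decision rules and tracks a distribution over states and histories (Nayyar et al., 2013; Oliehoek, 2013; Dibangoye et al., 2016). Histories grow with time, so it matters when they can be replaced by something smaller.

Xie et al. (2020) obtained such a replacement under one-sided information sharing. Their primary result, Theorem 1 of that paper, says that belief states suffice for the informed agent. For the other agent, distributions over belief states, called belief occupancy states, suffice. Dave & Malikopoulos (2021) treated the same information structure with a larger statistic. Dave et al. (2021) proved a generalization of the theorem by compressing first the informed agent's history and then the shared one. This two-step pattern goes back at least to work on real-time coding (Walrand & Varaiya, 1983), and Tavafoghi et al. (2018) give general conditions for such compressions.

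This paper proves the theorem from the definitions by letting the agents choose entire continuation policies. Once these are chosen, no later decision remains, so the evolution of beliefs never enters the argument. The complete proof is App. A.1, and it uses only Section 2.1 and Definition 3. The remaining results show that the statement is sharp, recover Theorem 2 and Lemmas 5 and 6 of Xie et al., and extend the argument to infinite horizons and longer hierarchies.

## 2. Solving Dec-POMDPs Under One-Sidedness

We first fix the model, then recall how the theorem has been approached.

### 2.1. Multi-agent Model

**Definition 1** (Bernstein et al.)**.** *A two-agent Dec-POMDP $M\doteq\langle X,U,Z,r,p\rangle$ has finite nonempty sets of states $X$, joint actions $U=U^1\times U^2$ and joint observations $Z=Z^1\times Z^2$. Joint action $u$ in state $x$ earns $r(x,u)$. Whatever the past, it leads to state $y$ and joint observation $z$ with probability $p^{u,z}_{x,y}$.*

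**Assumption 1** (One-sidedness)**.** *There is a map $\zeta$ such that $\zeta(z^1)=(u^2,z^2)$ whenever $p^{u,z}_{x,y}>0$.*

**Assumption 2.** *The horizon $\ell$ is finite, and the discount factor $\gamma$ lies in $[0,1]$.*

The initial state has law $b_0$. Agent $i$'s history of length $\tau$ is $o^i_\tau\doteq(u^i_0,z^i_1,\dots,u^i_{\tau-1},z^i_\tau)$. By Assumption 1, **$o^1_\tau$ determines $o^2_\tau$.**

A policy $\pi^i$ maps agent $i$'s histories of length less than $\ell$ to $U^i$. Its restriction to length $\tau$ is the decision rule at time $\tau$. The value of a joint policy $\pi=(\pi^1,\pi^2)$ is

$$J(\pi)\doteq E\Big\{\sum_{\tau=0}^{\ell-1}\gamma^\tau r(x_\tau,u_\tau)\Big\}.$$

There are finitely many joint policies, so an optimal one exists. Randomizing does no better, since fixing the random seeds leaves a deterministic joint policy. Conditional laws are considered only at histories of positive probability.

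**Definition 2** (Xie et al.)**.** *Under a given joint policy, the belief state and the belief occupancy state at time $\tau$ are*

$$b_\tau(x)\doteq P(x_\tau=x\mid o^1_\tau),\qquad s_\tau(b)\doteq P(b_\tau=b\mid o^2_\tau).$$

Thus $b_\tau$ lies in the simplex $\triangle(X)$, and $s_\tau$ lies in the set $S$ of finitely supported distributions on $\triangle(X)$.

### 2.2. Single-agent Reductions

Xie et al. work in the occupancy-MDP reformulation of $M$, branch on agent 2's history, and pass from histories to beliefs. Three further lemmas, on transitions, rewards and public observations, then yield an MDP over $S$. This description follows their main text; we did not have access to their supplementary proofs.

The simplest written proof known to us is that of Dave et al. (2021, Section III). Specialized to $M$, it has two steps.

1. Fix agent 2's policy, so that agent 1 faces a POMDP with state $(x_\tau,o^2_\tau)$. Show that its belief evolves as a controlled Markov chain and determines expected rewards. Then apply the structure theorem for POMDPs (Kumar & Varaiya, 1986).
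2. Build a second POMDP with hidden state $(x_\tau,b_\tau)$, whose actions include maps from beliefs to $U^1$. Show the same two properties for its belief, apply the structure theorem again, and translate the solution back to $M$.

### 2.3. Limitations w.r.t. Simplicity

This route uses two auxiliary problems, two belief recursions and two appeals to dynamic programming. The recursions are useful for computation. The theorem, however, only says what an optimal action may depend on. We therefore ask: *can one show that beliefs suffice without describing how they evolve?*

## 3. From Decision Rules to Plans

A decision rule affects what the agents know later, so it cannot be judged in isolation. A whole continuation policy can, because its value already includes all such effects.

### 3.1. Optimality of Replanning

**Definition 3.** *A plan of agent $i$ at time $\tau$ is a policy of agent $i$ for horizon $\ell-\tau$. Let $Q^i_\tau$ be the finite set of these plans. Let $\alpha^{q^1,q^2}(x)$ be the expected discounted return of plans $(q^1,q^2)$ started in state $x$ with empty histories. For $b\in\triangle(X)$ and $s\in S$, set*

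$$f_\tau(b,q^2)\doteq\max_{q^1\in Q^1_\tau}\langle b,\alpha^{q^1,q^2}\rangle,\qquad w_\tau(s)\doteq\max_{q^2\in Q^2_\tau}\sum_b s(b)\,f_\tau(b,q^2).\tag{1}$$

*Fix any maximizer $\hat q^2_\tau(s)$ for $w_\tau(s)$, and any maximizer $\hat q^1_\tau(s,b)$ for $f_\tau(b,\hat q^2_\tau(s))$. Write $g^2_\tau(s)$ and $g^1_\tau(s,b)$ for the first actions of these two plans.*

These objects depend only on the model and on the tie-breaking, and their definition involves no recursion over time. We can now state Theorem 1 of Xie et al., with explicit decision rules.

**Theorem 1** (Proof in App. A.1)**.** *There is an optimal joint policy of $M$ under which, almost surely and for every $\tau<\ell$,*

$$u^2_\tau=g^2_\tau(s_\tau),\qquad u^1_\tau=g^1_\tau(s_\tau,b_\tau).\tag{2}$$

Intuitively, whatever was done before time $\tau$, the plans $\hat q^2_\tau(s_\tau)$ and $\hat q^1_\tau(s_\tau,b_\tau)$ are a best way to finish. Switching to them cannot hurt, so the team may switch at every step. It then only ever executes their first actions.

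In (2), the belief occupancy state selects an action for agent 2 and a rule $b\mapsto g^1_\tau(s_\tau,b)$ for agent 1. This pair is a belief-dependent joint decision rule, selected as in Definition 4 and Equation (2) of Xie et al. One might read their theorem as saying that a single rule serves agent 1 for all values of $s_\tau$. That stronger statement is false.

**Proposition 1** (Proof in App. A.2)**.** *There is a one-sided Dec-POMDP with three states and $\ell=2$ in which no optimal joint policy chooses $u^1_\tau$ from $(\tau,b_\tau)$ alone, even with private randomization.*

The ingredients of the proof have precedents:

- Value vectors of policy trees come from Smallwood & Sondik (1973) and, for several agents, Hansen et al. (2004).
- Splitting a joint policy into a past and continuation trees is standard, and underlies the lossless clustering of Oliehoek et al. (2013).
- Nested maximization over single actions appears in Malik et al. (2018), in the final stage of Dave & Malikopoulos (2021), and in Peralez et al. (2024, Theorem 2.2).
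- Formula (1) has the shape of Lemma 5 of Xie et al., which they obtain after their reformulation.
- That replanning cannot hurt is the principle behind rollout (Bertsekas et al., 1997) and search in cooperative games (Lerer et al., 2020).

The contribution here is to take (1) as a definition and observe that replanning alone then proves the theorem. We know of no earlier proof of it along these lines.

### 3.2. Recovery of the Belief-Occupancy MDP

Belief updates become useful once one wants to compute a policy. Let $\rho(b,u)\doteq\langle b,r(\cdot,u)\rangle$. Define the probability $\omega(z|b,u)$ and the belief $b^{u,z}$ by

$$\omega(z|b,u)\,b^{u,z}(y)\doteq\sum_x b(x)\,p^{u,z}_{x,y}.$$

Terms of zero weight are omitted from all sums, and $\delta_b$ denotes the point mass at $b$.

**Definition 4** (Xie et al.)**.** *The belief-occupancy MDP $\tilde M$ has state space $S$ and initial state $\delta_{b_0}$. Its actions are pairs $a=(a^1,u^2)$ with $a^1\colon\triangle(X)\to\triangle(U^1)$. Action $a$ in state $s$ earns $R(s,a)$. It produces $z^2$ with probability $\Omega(z^2|s,a)$ and then leads to $T(s,a,z^2)\in S$. With $u=(u^1,u^2)$ and $z=(z^1,z^2)$, these are given by*

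$$R(s,a)\doteq\sum_{b,u^1}s(b)\,a^1(u^1|b)\,\rho(b,u),$$

$$\Omega(z^2|s,a)\,T(s,a,z^2)\doteq\sum_{b,u^1,z^1}s(b)\,a^1(u^1|b)\,\omega(z|b,u)\,\delta_{b^{u,z}}.$$

Its Bellman equations are $v^*_\ell=0$ and

$$v^*_\tau(s)=\max_a\Big\{R(s,a)+\gamma\sum_{z^2}\Omega(z^2|s,a)\,v^*_{\tau+1}(T(s,a,z^2))\Big\}.\tag{3}$$

**Theorem 2** (Proof in App. A.3)**.** *The solution of (3) is $v^*_\tau=w_\tau$. Every policy of $\tilde M$ can be executed by the two agents with the same value, and every optimal policy of $\tilde M$ is then optimal for $M$.*

This recovers Theorem 2 of Xie et al. and identifies the optimal value function with the explicit formula (1).

## 4. Exploiting the Plan Representation

This section reads off the value-function properties of Xie et al., then applies the proof of Theorem 1 to two larger models.

### 4.1. Convexity and Linearity

**Corollary 1** (Proof in App. B.1)**.** *For each $\tau$ there is a finite family $\Lambda_\tau$ of finite subsets of $\mathbb R^X$ such that*

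$$v^*_\tau(s)=\max_{\beta\in\Lambda_\tau}\sum_b s(b)\max_{\alpha\in\beta}\langle b,\alpha\rangle .$$

*In particular, $v^*_\tau$ is piecewise linear and convex on $S$.*

**Corollary 2** (Proof in App. B.1)**.** *Let $\gamma>0$ and let $\pi$ be any optimal joint policy. Its expected return from time $\tau$ onward given $o^1_\tau$ has the form $V^1_\tau(o^2_\tau,b_\tau)$. If $V^2_\tau(o^2_\tau)$ denotes that expected return given $o^2_\tau$, then almost surely*

$$v^*_\tau(s_\tau)=\sum_b s_\tau(b)\,V^1_\tau(o^2_\tau,b)=V^2_\tau(o^2_\tau).$$

These are Lemmas 5 and 6 of Xie et al. Each linear piece of $v^*_\tau$ corresponds to a plan of agent 2. Under an optimal joint policy, agent 2's history indicates which piece is active.

### 4.2. Infinite Horizons and Hierarchies

**Proposition 2** (Proof in App. B.2)**.** *If $\ell=\infty$ and $\gamma<1$, then Theorem 1 holds with maps $g^1,g^2$ that do not depend on time.*

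**Proposition 3** (Proof in App. B.2)**.** *Consider a finite-horizon Dec-POMDP with $n$ agents in which $o^i_\tau$ determines $o^{i+1}_\tau$ for all $i<n$ and all $\tau$. Let $s^0_\tau\doteq x_\tau$, and let $s^i_\tau$ be the law of $s^{i-1}_\tau$ given $o^i_\tau$. Under some optimal joint policy, each $u^i_\tau$ is a function of $(\tau,s^i_\tau,\dots,s^n_\tau)$.*

We include these statements to show the reach of the argument and do not claim them as new. Tavafoghi et al. (2018) treat infinite horizons. Dave & Malikopoulos (2021) remark that their reductions can be iterated over $n$ agents, and Peralez et al. (2024) use nested beliefs in single-stage subgames.

## 5. Discussion

The optimality of belief-dependent policies follows from two conditional expectations and one forward pass. One-sidedness serves two purposes in the proof. It makes agent 2's plan known given agent 1's history, and it lets agent 1 compute $s_\tau$. The auxiliary POMDPs, belief recursions and dynamic programs of Section 2.2 all drop out.

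The gain is in the proof only. The sets of plans in (1) are doubly exponential in the horizon, so computation still calls for recursion (3) and for algorithms such as those of Xie et al.

## A. Proofs for Section 3

### A.1. Proof of Theorem 1

Fix a joint policy $\pi$ and a time $\tau<\ell$. Let $q^i$ be the random plan that agent $i$ follows from time $\tau$ on, namely $q^i(o)\doteq\pi^i(o^i_\tau,o)$. Given the trajectory up to $(x_\tau,o^1_\tau,o^2_\tau)$, the process continues as a run of $(q^1,q^2)$ from $x_\tau$. Hence

$$J(\pi)=E\Big\{\sum_{t<\tau}\gamma^t r(x_t,u_t)\Big\}+\gamma^\tau E\{\alpha^{q^1,q^2}(x_\tau)\}.\tag{4}$$

Now

$$\begin{aligned}
E\{\alpha^{q^1,q^2}(x_\tau)\}
&=E\{\langle b_\tau,\alpha^{q^1,q^2}\rangle\}&&\text{(condition on $o^1_\tau$, which fixes $q^1$ and $q^2$)}\\
&\le E\{f_\tau(b_\tau,q^2)\}&&\text{(definition of $f_\tau$)}\\
&=E\Big\{\sum_b s_\tau(b)f_\tau(b,q^2)\Big\}&&\text{(condition on $o^2_\tau$, which fixes $q^2$)}\\
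&\le E\{w_\tau(s_\tau)\}&&\text{(definition of $w_\tau$).}
\end{aligned}\tag{5}$$

To *replan at $\tau$*, keep the decision rules before $\tau$. After each history of length $\tau$ and positive probability, let the agents follow

$$q^2=\hat q^2_\tau(s_\tau),\qquad q^1=\hat q^1_\tau(s_\tau,b_\tau).$$

This is a legitimate joint policy, because $o^2_\tau$ determines $s_\tau$ and $o^1_\tau$ determines $(s_\tau,b_\tau)$.

Replanning leaves the law of the trajectory up to $(x_\tau,o^1_\tau,o^2_\tau)$ unchanged. It therefore preserves $b_t$ and $s_t$ for $t\le\tau$, the first term of (4), and the last line of (5). It also turns both inequalities in (5) into equalities. So replanning does not decrease $J$, and it makes (2) hold at time $\tau$.

Start from any optimal joint policy and replan at $\tau=0,1,\dots,\ell-1$, in this order. The policy remains optimal. Step $\tau$ establishes (2) at time $\tau$, and later steps change neither the decision rules at time $\tau$ nor $b_\tau$ and $s_\tau$. The final policy thus satisfies (2) at all times. ∎

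### A.2. Proof of Proposition 1

Let the state be uniform on $\{\mathsf L,\mathsf N,\mathsf R\}$ and constant over time. Take $U^1=U^2=Z^2=\{\mathsf L,\mathsf R\}$, $\ell=2$ and $\gamma>0$. Agent 2 observes $z^2=x$ if $x\ne\mathsf N$, and a fair coin otherwise. Agent 1 observes $z^1=(x,u^2,z^2)$. The reward is $1$ if $u^1=u^2$ and $x\in\{\mathsf N,u^2\}$, and $0$ otherwise.

The expected reward at time 0 is at most $2/3$. If both agents play $\mathsf L$ and then $z^2$, they earn $2/3+\gamma$. So every optimal joint policy earns $1$ almost surely at time 1.

Given agent 2's history, $x=z^2$ has probability $2/3$. This forces $u^2_1=z^2$, and hence $u^1_1=z^2$. When $x=\mathsf N$, however, agent 1's belief is $\delta_{\mathsf N}$ for both outcomes of the coin. An action drawn from that belief alone matches $z^2$ with probability only $1/2$. ∎

### A.3. Proof of Theorem 2

*The function $w$ solves (3).* At time $\ell$ plans are empty, so $f_\ell=w_\ell=0$. For $\tau<\ell$, a plan $q^i$ acts through its first action $u^i$ and the plans $q^i[z^i]\in Q^i_{\tau+1}$ that follow each observation. These can all be chosen independently. Conditioning on the first step gives

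$$\langle b,\alpha^{q^1,q^2}\rangle=\rho(b,u)+\gamma\sum_z\omega(z|b,u)\,\langle b^{u,z},\alpha^{q^1[z^1],q^2[z^2]}\rangle .$$

By Assumption 1, each $z^1$ occurs in at most one term of nonzero weight. We may therefore maximize over each $q^1[z^1]$ termwise:

$$f_\tau(b,q^2)=\max_{u^1}\Big\{\rho(b,u)+\gamma\sum_z\omega(z|b,u)\,f_{\tau+1}(b^{u,z},q^2[z^2])\Big\}.$$

Average over $b\sim s$. Maximizing over $u^1$ separately for each $b$ is the same as maximizing over $a^1$. With $a=(a^1,u^2)$, Definition 4 gives

$$\sum_b s(b)f_\tau(b,q^2)=\max_{a^1}\Big\{R(s,a)+\gamma\sum_{z^2}\Omega(z^2|s,a)\sum_{b'}T(s,a,z^2)(b')\,f_{\tau+1}(b',q^2[z^2])\Big\}.$$

Maximizing over $u^2$ and over each $q^2[z^2]$ yields (3) for $w$. Since (3) determines $v^*$, we have $v^*=w$.

*Policies of $\tilde M$ can be executed in $M$.* Both agents track a state of $\tilde M$, starting from $\delta_{b_0}$ and updating with $T$ and $z^2$. They select $a_\tau=(a^1,u^2)$ as the policy prescribes. Agent 2 plays $u^2$. Agent 1 also tracks a belief $b$, starting from $b_0$ and updating by $b\mapsto b^{u,z}$, and draws its action from $a^1(\cdot|b)$.

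We check by induction that the tracked quantities are $s_\tau$ and $b_\tau$. This holds at time 0. Suppose it holds at time $\tau$. Given $o^1_\tau$, the joint action is independent of $x_\tau$, so

$$P(x_{\tau+1}=y,\ z_{\tau+1}=z\mid o^1_\tau,\ u_\tau=u)=\omega(z|b_\tau,u)\,b_\tau^{u,z}(y).$$

The history $o^1_{\tau+1}$ carries the same information as $(o^1_\tau,u,z)$, so $b_{\tau+1}=b_\tau^{u,z}$. Moreover,

$$P(b_\tau=b,\ u^1_\tau=u^1,\ z_{\tau+1}=z\mid o^2_\tau)=s_\tau(b)\,a^1(u^1|b)\,\omega(z|b,u).$$

By Definition 4, the observation $z^2_{\tau+1}$ has law $\Omega(\cdot|s_\tau,a_\tau)$ given $o^2_\tau$, and $s_{\tau+1}=T(s_\tau,a_\tau,z^2_{\tau+1})$. This completes the induction and shows that $(s_\tau)$ evolves as in $\tilde M$.

Also $E\{r(x_\tau,u_\tau)\mid o^2_\tau\}=E\{\rho(b_\tau,u_\tau)\mid o^2_\tau\}=R(s_\tau,a_\tau)$, so the policy has the same value in both models. Finally, the optimal value of $\tilde M$ is

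$$v^*_0(\delta_{b_0})=w_0(\delta_{b_0})=\max_{q^1,q^2}\langle b_0,\alpha^{q^1,q^2}\rangle=\max_\pi J(\pi).\qquad∎$$

## B. Proofs for Section 4

### B.1. Proofs of Corollaries 1 and 2

For Corollary 1, let $\Lambda_\tau$ consist of the sets $\{\alpha^{q^1,q^2}:q^1\in Q^1_\tau\}$, one for each $q^2\in Q^2_\tau$. The claimed formula is then (1), since $v^*_\tau=w_\tau$. ∎

For Corollary 2, use the notation of App. A.1 and set $V^1_\tau(o^2_\tau,b)\doteq f_\tau(b,q^2)$. Replanning cannot improve an optimal policy and $\gamma^\tau>0$, so both inequalities in (5) are tight. Each comes from a pointwise inequality. Hence, almost surely,

$$\langle b_\tau,\alpha^{q^1,q^2}\rangle=V^1_\tau(o^2_\tau,b_\tau),\qquad \sum_b s_\tau(b)\,V^1_\tau(o^2_\tau,b)=w_\tau(s_\tau)=v^*_\tau(s_\tau).$$

The first identity says that $V^1_\tau$ is the expected return given $o^1_\tau$. Conditioning it on $o^2_\tau$ shows that the sum in the second equals $V^2_\tau(o^2_\tau)$. ∎

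### B.2. Proofs of Propositions 2 and 3

For Proposition 2, the sets of plans no longer depend on $\tau$. They are countable products of finite sets, hence compact. Truncating returns after $k$ steps changes $\alpha$ and $f$ by at most $\|r\|_\infty\gamma^k/(1-\gamma)$, and the truncated functions depend on finitely many coordinates of the plans. So $\alpha$ and $f$ are continuous in the plans. It follows that an optimal joint policy exists, and that maximizers in (1) exist and can be fixed independently of $\tau$.

Start from an optimal joint policy and replan at $\tau=0,1,2,\dots$ as in App. A.1. Each decision rule is eventually fixed, which defines a limit policy satisfying (2). For every $k$, this policy agrees with an optimal one during the first $k$ steps. It is therefore within $2\|r\|_\infty\gamma^k/(1-\gamma)$ of optimal for every $k$, and so is optimal. ∎

For Proposition 3, fix $\tau$ and replace (1) by

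$$f^0(x,q^{1:n})\doteq\alpha^{q^{1:n}}(x),\qquad f^i(s,q^{i+1:n})\doteq\max_{q^i\in Q^i_\tau}\sum_\sigma s(\sigma)\,f^{i-1}(\sigma,q^{i:n}).$$

Conditioning on $o^i_\tau$ fixes the continuation plans $q^{i:n}$, so

$$E\{f^{i-1}(s^{i-1}_\tau,q^{i:n})\}\le E\{f^i(s^i_\tau,q^{i+1:n})\},\qquad i=1,\dots,n.$$

This chain replaces (5), and its last term depends only on the decision rules before $\tau$. Choosing fixed maximizers in the order $i=n,\dots,1$ makes every inequality tight. Agent $i$'s chosen plan is then a function of $(s^i_\tau,\dots,s^n_\tau)$, which $o^i_\tau$ determines. Replanning is thus legitimate and does not decrease $J$. The last paragraph of App. A.1 completes the proof. ∎
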